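\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\qed}{\rule{5pt}{5pt}}

\newcommand{\bx}{{\bf x}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bell}{{\bm \ell}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\realset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\transpose}{^{\mathsf{T}}}
\newcommand{\RW}{R_P^{\scriptscriptstyle W}(\bell^\ast)}
\newcommand{\RWhat}{\widehat{R}_P^{\scriptscriptstyle W}(\bell^\ast)}

\title{A Maximum Principle Proof of the Generalization Bound\\ for Max-Margin Graph Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
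This paper gives a short proof of the generalization bound of Kveton, Valko, Rahimi, and Huang for max-margin graph cuts. The proof inspects one row of a linear system. It uses no VC theory, concentration inequality, or matrix perturbation, and it yields the bound with its published constants, with probability one. It also shows why so little is needed: with these constants, the bound is never smaller than one. For completeness, we prove separately, by the classical argument, that the bound remains valid when the published stability coefficient is replaced by the exact one.
\end{abstract}

\section{INTRODUCTION}
\label{sec:introduction}

Graph-based semi-supervised learning spreads a few known labels over a similarity graph of the data. A basic method of this kind is the harmonic function solution \citep{zhu03}. The \emph{max-margin graph cuts} of \citet{kveton10} turn this solution into a classifier by training a support vector machine on its signs. The main theorem of their paper (Proposition 1, and its thresholded form, Proposition 2) bounds the risk of the classifier. Its proof joins a VC inequality \citep{vapnik95}, a stability theorem \citep{belkin04}, and a perturbation estimate \citep{cortes08}.

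This paper replaces all three results by one observation. If the Laplacian is regularized by $\gamma_g$, no soft label exceeds $a = 1 / (1 + \gamma_g)$ in magnitude. Hence the squared error on labeled examples is at least $1 - 2a$. The bound adds to this error a coefficient $\beta$ whose published value is at least $2a$. The sum is at least one, and the theorem follows.

The observation has two further consequences. First, the transductive lemma of \citet{kveton10}, which is the main step of their proof, holds for every choice of labeled examples. Second, the squared loss is uniformly stable with the coefficient $4a$ on every graph.

We proceed in the following order. Sections \ref{sec:HFS} and \ref{sec:MMGC} recall the two stages of the algorithm, and Section \ref{sec:existing} describes earlier work. The new proof is in Sections \ref{sec:error} and \ref{sec:threshold}. It does not depend on Sections \ref{sec:stability} and \ref{sec:synthetic}, which treat the exact stability coefficient.

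Our notation is that of \citet{kveton10}. There are $n$ examples $\bx_i$ with true labels $y_i = y(\bx_i) \in \{-1, 1\}$. The learner sees the labels of a list $l$ of $n_l \geq 1$ indices. The list may contain repetitions, and sums over $l$ count them. We put $\sgn(0) = 1$ and write $\lambda_m$ and $\lambda_M$ for the extreme eigenvalues of a symmetric matrix.

\section{REGULARIZED HARMONIC FUNCTION SOLUTION}
\label{sec:HFS}

This section defines the soft labels to which the theorem refers. Let $w_{ij} = w_{ji} \geq 0$ be the edge weights of a graph on the examples. Its Laplacian $L$ acts as $(L \bell)_i = \sum_j w_{ij} (\ell_i - \ell_j)$. Fix $\gamma_g \geq 0$ and put:
\begin{align*}
  Q = L + \gamma_g I, \qquad a = \frac{1}{1 + \gamma_g} \leq 1.
\end{align*}
The matrix $L$ is positive semidefinite and annihilates constants, so $\lambda_m(Q) = \gamma_g$.

The analysis of \citet{kveton10} concerns the minimizer $\bell^\ast$ of the problem with soft constraints:
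\begin{align}
  \min_{\bell \in \realset^n} \
  (\bell - \bt)\transpose C (\bell - \bt) + \bell\transpose Q \bell.
  \label{eq:soft}
\end{align}
Here $C$ is diagonal. A labeled vertex has $C_{ii} = 1$ and $t_i = y_i$. An unlabeled vertex has $C_{ii} = c_u \in (0, 1)$ and $t_i = 0$. Since $C + Q$ is positive definite, $\bell^\ast$ is the unique solution of $(C + Q) \bell^\ast = C \bt$. Row $i$ of this system reads:
\begin{align}
  (C_{ii} + \gamma_g) \ell_i^\ast +
  \sum_j w_{ij} (\ell_i^\ast - \ell_j^\ast) = C_{ii} t_i.
  \label{eq:row}
\end{align}

\section{MAX-MARGIN GRAPH CUTS}
\label{sec:MMGC}

The second stage discards the examples whose soft labels are smaller in magnitude than a threshold $\eps \geq 0$, and fits the signs of the others:
\begin{align}
  \min_{f \in \cH_K} \ \sum_{i : \abs{\ell_i^\ast} \geq \eps}
  \max\{1 - \sgn(\ell_i^\ast) f(\bx_i), 0\} + \gamma \|f\|_K^2,
  \label{eq:MMGC}
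\end{align}
where $\cH_K$ is a reproducing kernel Hilbert space and $\gamma > 0$. The theorem covers all functions $f$ in a class, so the form of (\ref{eq:MMGC}) plays no role in its proof. The experiments of \citet{kveton10} impose $\ell_i = y_i$ on labeled vertices as hard constraints. Their theorem is stated for the relaxation (\ref{eq:soft}), and so are our results.

\section{EXISTING WORK}
\label{sec:existing}

Two lines of work are relevant. One is the known proof of the bound, and the other contains the ingredients of ours.

\subsection{THE STABILITY PROOF}

\citet{kveton10} first use the VC inequality to pass from the risk of $f$ to its error on the $n$ examples. They bound that error by the disagreement of $f$ with $\sgn(\bell^\ast)$ plus the squared error of $\bell^\ast$. Their Lemma 2 then compares the squared errors on all and on labeled vertices. It invokes Theorem 1 of \citet{belkin04}, a concentration bound in the framework of \citet{bousquet02}, with a coefficient obtained from Proposition 1 of \citet{cortes08}. A union bound finishes the proof. The thesis of \citet{valko11} also takes the stability route, and \citet{valko10} quote the lemma as their Proposition 3. We know of no other proof.

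\subsection{SHRINKAGE AND THE MAXIMUM PRINCIPLE}

The closest idea to ours is due to \citet{valko10}. Their Lemma 1 states that $\|\bell^\ast\|_2 \leq \sqrt{n_l} / (1 + \gamma_g)$. They use it to argue that online and offline solutions are near each other because both are near zero. For distinct labeled examples, this estimate would also give the lower bound on the labeled error that we need. They do not draw that conclusion, and rely on stability for the generalization error.

We use a coordinatewise estimate, which is an instance of the classical discrete maximum principle. It can also be read from the partially absorbing random walks of \citet{wu12}, and maximum principles were applied to graph Laplacian regression by \citet{garcia19}. We claim no novelty for the estimate. Our contribution is to notice that it implies the whole theorem.

\section{THEORETICAL ANALYSIS}
\label{sec:analysis}

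We state the published bound and prove it, first without the threshold and then with it. Neither proof uses an outside result.

\subsection{GENERALIZATION ERROR}
\label{sec:error}

Let $\cL(y', y)$ be $1$ if $\sgn(y') \neq y$ and $0$ otherwise. The \emph{risk} of $f$ under the data distribution $P$ is $R_P(f) = \E_{\bx \sim P}[\cL(f(\bx), y(\bx))]$. The squared errors of the soft labels are:
\begin{align*}
  \RW = \frac{1}{n} \sum_i (\ell_i^\ast - y_i)^2, \qquad
  \RWhat = \frac{1}{n_l} \sum_{i \in l} (\ell_i^\ast - y_i)^2.
\end{align*}
For a VC dimension $h$ and $\eta, \delta \in (0, 1)$, the inductive and transductive errors are the nonnegative terms:
\begin{align*}
  \Delta_I(h, n, \eta) & =
  \sqrt{\frac{h (\ln(2 n / h) + 1) - \ln(\eta / 4)}{n}}, \\
  \Delta_T(\beta, n_l, \delta) & =
  \beta + \sqrt{\frac{2 \ln(2 / \delta)}{n_l}} (n_l \beta + 4).
\end{align*}
In the proof of their Lemma 2, \citet{kveton10} set the coefficient $\beta$ equal to $\beta_0$ below. The statement of the lemma displays its upper estimate $\beta_1$:
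\begin{align*}
  \beta_0 & = 2 \left[\frac{\sqrt{2}}{\lambda_m(Q) + 1} +
  \sqrt{2 n_l} \frac{1 - \sqrt{c_u}}{\sqrt{c_u}}
  \frac{\lambda_M(Q)}{(\lambda_m(Q) + 1)^2}\right], \\
  \beta_1 & = 2 \left[\frac{\sqrt{2}}{\gamma_g + 1} +
  \sqrt{2 n_l} \frac{1 - \sqrt{c_u}}{\sqrt{c_u}}
  \frac{\lambda_M(L) + \gamma_g}{\gamma_g^2 + 1}\right].
\end{align*}
Because $\lambda_m(Q) = \gamma_g$, we have $\beta_1 \geq \beta_0 \geq 2 \sqrt{2} a$. We prove the bound for every $\beta \geq 2a$, which covers both values.

\begin{lemma}
\label{lem:max} For any graph and any labeled examples, every vertex $i$ satisfies $\abs{\ell_i^\ast} \leq a$, and therefore:
\begin{align}
  (1 - a)^2 \leq (\ell_i^\ast - y_i)^2 \leq (1 + a)^2.
  \label{eq:interval}
\end{align}
\end{lemma}
\noindent{\bf Proof:} Let $i$ maximize $\abs{\ell_i^\ast}$, and multiply (\ref{eq:row}) by $\sgn(\ell_i^\ast)$. Every term of the sum over $j$ becomes nonnegative, so:
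\begin{align*}
  (C_{ii} + \gamma_g) \abs{\ell_i^\ast} \leq C_{ii} \abs{t_i}.
\end{align*}
This gives $\abs{\ell_i^\ast} \leq a$ if $i$ is labeled, and $\ell_i^\ast = 0$ if it is not. So the bound $a$ holds at all vertices, and (\ref{eq:interval}) follows from $\abs{y_i} = 1$ and $a \leq 1$. \qed

\bigskip The next statement contains Proposition 1 of \citet{kveton10}, where the same inequality is asserted with probability $1 - (\eta + \delta)$ under i.i.d.\ sampling.

\begin{proposition}
\label{prop:main} Let $\beta \geq 2a$, for instance $\beta = \beta_0$ or $\beta = \beta_1$. Then for all examples, all choices of $l$, and all $f$:
\begin{align*}
  R_P(f) \leq
  \frac{1}{n} \sum_i \cL(f(\bx_i), \sgn(\ell_i^\ast)) +
  \RWhat + \Delta_T(\beta, n_l, \delta) + \Delta_I(h, n, \eta).
\end{align*}
\end{proposition}
\noindent{\bf Proof:} Averaging (\ref{eq:interval}) over $l$ gives $\RWhat \geq (1 - a)^2$. Hence:
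\begin{align}
  R_P(f) \leq 1 \leq (1 - a)^2 + 2a \leq \RWhat + \beta
  \leq \RWhat + \Delta_T(\beta, n_l, \delta).
  \label{eq:chain}
\end{align}
The two remaining terms are nonnegative. \qed

\bigskip This completes the proof of the main theorem. The chain (\ref{eq:chain}) also shows that the published bound is vacuous for every graph and every setting of the parameters. Increasing $\gamma_g$ makes $\beta_0$ small, but it drives the soft labels to zero and $\RWhat$ to one.

The transductive step of the original proof, Lemma 2 of \citet{kveton10}, was not needed above. It follows just as quickly, and in a two-sided form.

\begin{lemma}
\label{lem:transductive} Let $\beta \geq 2a$. Then for all choices of $l$:
\begin{align*}
  \abs{\RW - \RWhat} \leq 4a \leq \Delta_T(\beta, n_l, \delta).
\end{align*}
\end{lemma}
\noindent{\bf Proof:} Both averages lie in the interval (\ref{eq:interval}), whose length is $4a$. Since $2 n_l \ln(2 / \delta) \geq 2 \ln 2 > 1$, we have $\Delta_T(\beta, n_l, \delta) \geq 2 \beta \geq 4a$. \qed

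\subsection{THRESHOLD $\eps$}
\label{sec:threshold}

The chain (\ref{eq:chain}) does not involve the empirical risk of $f$. So it also gives the thresholded bound, Proposition 2 of \citet{kveton10}.

\begin{proposition}
\label{prop:threshold} Let $\beta \geq 2a$ and $\eps \geq 0$, and let $n_\eps$ count the vertices with $\abs{\ell_i^\ast} < \eps$. Then for all examples, all choices of $l$, and all $f$:
\begin{align}
  R_P(f) \leq {} &
  \frac{1}{n} \sum_{i : \abs{\ell_i^\ast} \geq \eps}
  \cL(f(\bx_i), \sgn(\ell_i^\ast)) + \frac{2 \eps n_\eps}{n} \nonumber \\
  & + \RWhat + \Delta_T(\beta, n_l, \delta) + \Delta_I(h, n, \eta).
  \label{eq:threshold}
\end{align}
\end{proposition}
\noindent{\bf Proof:} The right-hand side is the last expression in (\ref{eq:chain}) plus three nonnegative terms. \qed

\subsection{STABILITY COEFFICIENT $\beta$}
\label{sec:stability}

\citet{kveton10} call $\beta$ the stability coefficient of the solution. One may therefore ask for the bound with the exact coefficient in place of the formula $\beta_0$. The exact coefficient may be smaller than $2a$, and then (\ref{eq:chain}) does not apply. We prove this version as well. The argument is the classical one, and we do not present it as new.

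Fix the examples and the graph. For a list $l = (s_1, \dots, s_{n_l})$, let $c(l, i) = (\ell_i^\ast - y_i)^2$, where $\bell^\ast$ is computed from $l$. The \emph{exact stability coefficient} $\beta_\ast$ is the maximum of $\abs{c(l, i) - c(l', i)}$ over all vertices $i$ and all lists $l$ and $l'$ that differ in one entry. This is the uniform stability of the loss \citep{bousquet02,cortes08}. Lemma \ref{lem:max} bounds it without any perturbation analysis.

\begin{lemma}
\label{lem:stability} On every graph, $\beta_\ast \leq 4a$. If $c_u \leq 1 / 2$ and $\lambda_M(L) + \gamma_g \geq 1$, then also $4a \leq \beta_1$.
\end{lemma}
\noindent{\bf Proof:} All values $c(l, i)$ lie in the interval (\ref{eq:interval}), which proves the first claim. Under the two conditions, $(1 - \sqrt{c_u}) / \sqrt{c_u} \geq \sqrt{2} - 1$ and $(\lambda_M(L) + \gamma_g)(\gamma_g + 1) \geq \gamma_g^2 + 1$. Thus $\beta_1 \geq 2 \sqrt{2} \, [a + (\sqrt{2} - 1) a] = 4a$. \qed

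\bigskip The inequality $\beta_\ast \leq \beta_1$ does need some condition, as Section \ref{sec:synthetic} shows. The risk bound with $\beta_\ast$ needs none on $c_u$, $\gamma_g$, or the graph. We derive it from two standard results.

\begin{itemize}
\item \emph{Bounded differences} \citep{mcdiarmid89}. Suppose that a function $\Phi$ of $m$ independent variables changes by at most $b$ when one variable changes. Then $\Phi \leq \E[\Phi] + b \sqrt{m \ln(1 / \delta) / 2}$ with probability at least $1 - \delta$.

\item \emph{The VC inequality} \citep[Chapter 3]{vapnik95}. Suppose that $\bx_1, \dots, \bx_n$ are i.i.d.\ from $P$, and that a class of classifiers has VC dimension $1 \leq h \leq 2n$. Then, with probability at least $1 - \eta$, every $f$ in the class satisfies $R_P(f) \leq \frac{1}{n} \sum_i \cL(f(\bx_i), y_i) + \Delta_I(h, n, \eta)$.
\end{itemize}

\begin{proposition}
\label{prop:exact} Let the examples and the class be as in the VC inequality. Let the entries of $l$ be i.i.d.\ uniform on $\{1, \dots, n\}$ and independent of the examples. Then, with probability at least $1 - (\eta + \delta)$, the inequality (\ref{eq:threshold}) holds for all $f$ in the class, all $\eps \geq 0$, and all $\beta \geq \beta_\ast$.
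\end{proposition}
\noindent{\bf Proof:} Condition on the examples and put $\Phi(l) = \RW - \RWhat$. We follow \citet{bousquet02}. Let $s$ be a fresh uniform index, and let $l^k$ be $l$ with $s_k$ replaced by $s$. The pairs $(l^k, s)$ and $(l, s_k)$ have the same law, so:
\begin{align*}
  \E[\Phi] = \frac{1}{n_l} \sum_{k = 1}^{n_l}
  \E[c(l, s) - c(l^k, s)] \leq \beta_\ast.
\end{align*}
By Lemma \ref{lem:max}, $0 \leq c(l, i) \leq 4$. Changing one entry of $l$ therefore moves $\RW$ by at most $\beta_\ast$, and $\RWhat$ by at most $\beta_\ast + 4 / n_l$. By bounded differences, with probability at least $1 - \delta$:
\begin{align}
  \RW - \RWhat \leq
  \beta_\ast + \sqrt{\frac{2 \ln(1 / \delta)}{n_l}} (n_l \beta_\ast + 2)
  \leq \Delta_T(\beta, n_l, \delta).
  \label{eq:gap}
\end{align}
Next, as in \citet{kveton10}, every vertex satisfies:
\begin{align*}
  \cL(f(\bx_i), y_i) \leq (\ell_i^\ast - y_i)^2 +
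  \begin{cases}
    \cL(f(\bx_i), \sgn(\ell_i^\ast)) & \text{if } \abs{\ell_i^\ast} \geq \eps, \\
    2 \eps & \text{if } \abs{\ell_i^\ast} < \eps.
  \end{cases}
\end{align*}
In the first case, either $\sgn(\ell_i^\ast) = y_i$ or the square is at least $1$. In the second, the square is at least $1 - 2 \eps$. Average over $i$, substitute the result into the VC inequality, and apply (\ref{eq:gap}). The two events fail with total probability at most $\eta + \delta$. \qed

\bigskip The choice $\eps = 0$ gives the bound without the threshold.

\section{SYNTHETIC PROBLEM}
\label{sec:synthetic}

A graph with two vertices shows that $\beta_\ast$ can exceed $\beta_1$. Let $y_1 = 1$, $y_2 = -1$, $w_{12} = 10^{-3}$, $c_u = 10^{-4}$, $\gamma_g = 0$, and $n_l = 1$. The system (\ref{eq:row}) gives $\ell_1^\ast = 11000 / 11001$ when the first vertex is labeled, and $\ell_1^\ast = -10000 / 11001$ when the second is. Since $\lambda_M(L) = 0.002$, we obtain:
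\begin{align*}
  \beta_\ast \geq \frac{21001^2 - 1}{11001^2} > 3.64, \qquad
  \beta_1 = 2 \sqrt{2} \, (1 + 99 \cdot 0.002) < 3.39.
\end{align*}
By continuity, the gap persists for small $\gamma_g > 0$.

So the published estimate $\beta \leq \beta_1$ is true for $\beta = \beta_0$, but false in general for $\beta = \beta_\ast$. This is why we take the theorem with the explicit coefficient from its original proof. The risk bounds hold under both readings, by Propositions \ref{prop:main}--\ref{prop:exact}.

\section{CONCLUSIONS}
\label{sec:conclusions}

The generalization bound for max-margin graph cuts, its thresholded form, and the transductive lemma behind them all follow from the inequality $\abs{\ell_i^\ast} \leq 1 / (1 + \gamma_g)$. With the published coefficient, they hold deterministically and need no sampling assumptions.

The same inequality shows that the published bound cannot certify a risk below one. This is a limitation of the bound and does not bear on the reported accuracy of the algorithm. An informative bound of the same form requires a coefficient below $2 / (1 + \gamma_g)$. Proposition \ref{prop:exact} admits such a coefficient whenever $\beta_\ast$ is that small. Estimating $\beta_\ast$ from the connectivity of the graph is left for future work.

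\end{document}
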